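# How Many Domains Does a Well-Specified Benchmark Need When Shifts Permute the Spurious Feature?

Claude

*Autonomous unpublished manuscript*

## Abstract

Salaudeen, Chiou, Weng and Koyejo call a train/test split *well-specified* if the best classifier that ignores spurious features beats the in-distribution optimum on the test domain. They recommend building benchmarks around reversals of spurious correlations. We ask how far this can be guaranteed when the correlation is unknown. In our model the domain-general features are Gaussian, and the spurious feature is one of $l$ equally frequent backgrounds, independent of those features given the label. Each of $K$ domains permutes the backgrounds. The benchmark averages over all ways to train on $n$ domains and test on another.

**Contributions.** (i) If $K\le 3n+2$ and $l$ is large, every choice of permutations admits a correlation for which the in-distribution optimum wins on average and no split shows reversal. (ii) This threshold is optimal. Exactly $3n+3$ domains handle all sufficiently weak correlations, and for large $l$, $(3+o(1))n$ domains handle correlations of every strength. (iii) Leave-one-domain-out evaluation needs $\Omega(\sqrt l)$ domains to handle every correlation, provided the domain-general accuracy is at least 72%. Projective planes attain this order for infinitely many $l$.

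## 1 Introduction

A benchmark for robustness to spurious correlations should reward classifiers that ignore them. Yet empirical risk minimization (ERM) is hard to beat on standard suites (Gulrajani & Lopez-Paz, 2021). Salaudeen et al. (2025a) trace this to splits on which the spurious correlation remains useful. They give conditions under which one split penalizes one given correlation, and they warn that averaging over splits can dilute the penalty.

A curator rarely knows the correlation in advance. Consider hospitals whose X-rays carry a scanner mark. Each hospital assigns scanners to wards differently, so the marks are shuffled from one domain to the next. The curator can select hospitals with very different assignments, but may not know which wards see the most disease.

This leads to our question: *can a fixed collection of such shifts be well-specified whichever way the label correlates with the spurious feature?*

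The answer depends on the fraction of domains used for training. Pooling $n$ domains cancels much of what is particular to each and keeps what they share. A weak spurious feature therefore still helps at test time if its effects in different domains have correlation above $1/(n+1)$. With many backgrounds, no $K$ permutations can push this correlation below about $3/K$ for every spurious effect at once. The two quantities meet when a third of the domains are used for training.

### 1.1 Our Contributions

All results concern population-level classifiers in the permutation model of Section 2.1.

- **A lower bound for every design.** With many backgrounds, no fixed number of domains guarantees reversal, and fewer than $3n+3$ cannot guarantee a well-specified average (Theorem 1).
- **Matching designs.** Ramanujan graphs achieve $3n+3$ for weak correlations. For $n=1$, the same six domains work at every strength if the domain-general accuracy is at least 92.2% (Theorem 2).
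- **The constant 3 at every strength.** With many backgrounds, $(3+o(1))n$ random permutations suffice (Theorem 3). The proof needs an inequality for random regular graphs that goes beyond their spectral gap (Lemma 2).
- **Leave-one-domain-out evaluation.** Weak correlations require $l^{1/3}$ domains. Arbitrary ones require order $l^{1/2}$ if the domain-general accuracy is at least 72%. Both orders are attained for infinitely many $l$ (Theorem 4).

## 2 Theoretical Analysis: Guaranteeing Well-Specification

### 2.1 Preliminaries

The label $Y$ is uniform on $\{\pm1\}$. The domain-general features satisfy $Z_{\rm dg}\mid Y\sim\mathcal N(Y\mu,\Sigma)$, with $s=(\mu^\top\Sigma^{-1}\mu)^{1/2}>0$. The spurious features $Z_{\rm spu}\in\mathbb R^l$ are the one-hot encoding of a background $V\in[l]$, where $l\ge2$. Norms without a subscript are Euclidean, and $\Phi$ is the standard normal distribution function.

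**Assumption 1 (Balanced, Conditionally Independent Backgrounds).** $V$ is uniform on $[l]$, and $Z_{\rm dg}$ is independent of $V$ given $Y$.

The spurious correlation is then described by its *profile* $h(v)=\mathbb E[Y\mid V=v]$. We allow every profile in
$$\mathcal H=\Big\{h\in(-1,1)^l:\sum_v h(v)=0\Big\},$$
and call $\|h\|_\infty$ its *strength*.

Salaudeen et al. (2025a) model a shift as a deterministic map applied to $Z_{\rm spu}$. We consider maps that do not use the label and that preserve the frequency of each background. These are exactly the permutations. They change the correlation and nothing else.

**Definition 1 (Design).** A design is a list of $l\times l$ permutation matrices $M_1,\dots,M_K$. Domain $i$ replaces $Z_{\rm spu}$ by $M_iZ_{\rm spu}$ and so has profile $h_i=M_ih$. We write $B=\sum_iM_i$.

A *split* $(S,j)$ trains on the equal mixture of the domains in a nonempty set $S$ and tests on a domain $j\notin S$. The mixture has profile $h_S=|S|^{-1}\sum_{i\in S}h_i$. The optimal domain-general and domain-specific classifiers are the signs of
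$$f_{\rm dg}=\mu^\top\Sigma^{-1}Z_{\rm dg},\qquad f_S=f_{\rm dg}+w_S^\top Z_{\rm spu},\qquad w_S=\operatorname{artanh}(h_S),$$
with $\operatorname{artanh}$ applied entrywise. Indeed, each score is half the log posterior odds given the features it uses. Thus $f_S$ is population ERM for the 0–1 loss, among linear classifiers and among all classifiers. The accuracy of $f_{\rm dg}$ is $\Phi(s)$ in every domain.

**Definition 2 (Well-Specification and Reversal; after Salaudeen et al., 2025a).** The *gap* of a split is
$$\Delta(S,j)=\operatorname{acc}_j(f_S)-\operatorname{acc}_j(f_{\rm dg}).$$
The split is *well-specified* if its gap is negative. It has *spurious correlation reversal* if $w_S^\top\mathbb E_j[YZ_{\rm spu}]<0$, that is, if $\langle w_S,h_j\rangle<0$.

**Definition 3 (Universal Design).** For $1\le n<K$, let $\Delta_n(h)$ be the average gap over all splits with $|S|=n$. A design is *$n$-universal* if $\Delta_n(h)<0$ for every nonzero $h\in\mathcal H$. It is *$n$-universal up to strength $\eta$* if this holds whenever $0<\|h\|_\infty\le\eta$.

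Leave-one-domain-out evaluation is the case $n=K-1$.

**Analysis Setting.** Put $\kappa=\Phi'(s)/s$ and
$$\omega(t)=(1-t^2)^{-3/2}e^{-\operatorname{artanh}(t)^2/(2s^2)},\qquad g(a,b)=\int_0^a(b-t)\,\omega(t)\,dt,\qquad \psi(a)=g(a,a).$$
On $(-1,1)$ the weight $\omega$ is even, positive, continuous and bounded, with $\omega(0)=1$. For $h\ne0$, the average correlation between the profiles of two different domains is
$$\rho(h)=\frac{\sum_{i\ne j}\langle h_i,h_j\rangle}{K(K-1)\|h\|^2}=\frac{\|Bh\|^2-K\|h\|^2}{K(K-1)\|h\|^2}.$$

**Lemma 1 (The Gap of a Split).** For every split,
$$\Delta(S,j)=\frac\kappa l\sum_v g\big(h_S(v),h_j(v)\big).\tag{1}$$
There is $\beta=\beta(s)<2$ such that $\psi(a)\le\beta a^2/2$ for all $a\in(-1,1)$. If $|\omega-1|\le\epsilon$ on $[-\eta,\eta]$ and $0<\|h\|_\infty\le\eta$, then
$$\Big|\frac l\kappa\Delta(S,j)-\langle h_S,h_j\rangle+\frac12\|h_S\|^2\Big|\le2\epsilon\|h\|^2,\tag{2}$$
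$$\Big|\frac{l\,\Delta_n(h)}{\kappa\|h\|^2}-\frac{(n+1)\rho(h)-1}{2n}\Big|\le2\epsilon.\tag{3}$$

See Appendix A.2 for the proof.

### 2.2 Main Results

**Overview.** Theorem 1 is the lower bound. Theorem 2 matches it exactly for weak correlations, and Theorem 3 matches it asymptotically for all correlations. Theorem 4 treats leave-one-domain-out evaluation, where the number of domains must grow with $l$.

**Theorem 1 (Fewer Than $3n+3$ Domains Do Not Suffice).** Fix $K\ge2$, $s>0$ and $\eta\in(0,1)$. There are $l_0$ and $c>0$ such that, for every $l\ge l_0$, every design with $K$ domains admits a profile of strength at most $\eta$ with the following properties.

1. No split has spurious correlation reversal.
2. $\Delta_n(h)\ge c$ for every $1\le n<K$ with $K\le3n+2$.
3. If $K\le5$, every split with one training domain has gap at least $c$.

If the $M_i$ are distinct, the profile can be chosen so that the $K$ domains are distinct. See Appendix A.3 for the proof.

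The advantage $c$ depends on neither the design nor $l$. The last clause shows that the failure does not come from a correlation that happens to be invariant.

**Theorem 2 ($3n+3$ Domains Suffice for Weak Correlations).** Fix $s>0$, $n\ge1$ and $K\ge3n+3$. There is $\eta>0$ such that, for every $l$, some design with $K$ domains is $n$-universal up to strength $\eta$. If $n=1$, $K=6$ and $s\ge\sqrt2$, this design is $1$-universal with no restriction on strength. See Appendix A.4 for the proof.

So for $s\ge\sqrt2$ and large $l$, single-source evaluation needs exactly six domains. By Theorem 1(3), the number is still six if one asks only that some single-source split be well-specified.

**Theorem 3 ($(3+o(1))n$ Domains Suffice for All Correlations).** For every $s>0$ and $\delta>0$ there is $K_0$ with the following property. Fix $K\ge K_0$ and draw $K$ permutations independently and uniformly. With probability tending to one as $l\to\infty$, the design is $n$-universal for all $n\le K/(3+\delta)$. See Appendix A.7 for the proof.

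Strong correlations add a difficulty. A background on which many domains agree strongly can be worth up to $\beta$ times what the quadratic approximation (3) predicts. The next lemma shows that a random design can afford to count such backgrounds twice. This is enough because $\beta<2$.

**Lemma 2 (Large Entries Can Be Counted Twice).** For every $\eta,\epsilon\in(0,1)$ and every sufficiently large fixed $K$, let $B$ be a sum of $K$ independent uniform $l\times l$ permutation matrices. With probability tending to one as $l\to\infty$, every $h\in[-1,1]^l$ with zero sum satisfies
$$\|Bh\|^2+\sum_{v:\,|(Bh)(v)|>\eta K}(Bh)(v)^2\le(4+\epsilon)K\|h\|^2.$$

See Appendix A.6 for the proof. The first term alone can be nearly $4(K-1)\|h\|^2$, so the second term costs nothing to leading order.

#### 2.2.1 Leave-One-Domain-Out Evaluation

When $n=K-1$, the condition $K\le3n+2$ always holds. No fixed number of domains then works for all $l$, and we determine the necessary growth.

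**Theorem 4 (Domains Needed for Leave-One-Domain-Out Evaluation).** Fix $s>0$, and let $K\ge2$ and $n=K-1$.

1. *Weak correlations.* If $l>K^3$, every design admits profiles of arbitrarily small strength with $\Delta_n(h)>0$. If $K-1$ is a prime power, some design with $l=K^3-2K^2+2K$ is $n$-universal up to a positive strength.
2. *All correlations.* If $s>1/\sqrt3$, there is $C=C(s)$ such that every design with $l\ge CK^2$ admits a profile with $\Delta_n(h)>0$. For every $s>0$, if $K$ is large enough in terms of $s$ and $K-1$ is a prime power, some design with $l=K^2-K+1$ is $n$-universal.

See Appendix A.8 for the proof.

**Remark 1 (Reporting the Worst Split).** Averaging is essential to Theorem 4. For every $s>0$ there is $\eta>0$ such that, for every $l$, some design with 58 domains has a well-specified leave-one-domain-out split for each nonzero profile of strength at most $\eta$. The design repeats one domain 32 times (Appendix A.9).

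## 3 Benchmark Design and Related Work

The closest work is Salaudeen et al. (2025a), from which we take well-specification, reversal, and shifts acting on the spurious features alone. Their conditions concern one split and a given spurious mean. Our bounds concern a collection of domains fixed before the correlation is known. Salaudeen et al. (2025b) find test subsets on which in- and out-of-distribution accuracy are inversely related. Their selection uses labels and trained models, so our lower bounds do not apply to it.

Several papers count the domains needed to *learn* a robust classifier (Rosenfeld et al., 2021; Chen et al., 2022; Dwork et al., 2025). Rosenfeld et al. (2022) give guarantees for ERM when test domains are mixtures of training domains. Here the domain-general classifier is given, and we count the domains needed for a benchmark to *prefer* it. We know of no earlier bounds for this problem.

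### 3.1 Expanders

A design is a $K$-regular bipartite multigraph with biadjacency matrix $B$. For weak correlations, (3) reduces our question to classical spectral ones. Theorem 1 uses the tree test function behind the Alon–Boppana bound (Kesten, 1959; Nili, 1991). It controls all pairs of permutations at once, in the spirit of the bounds on Kazhdan constants of Pak & Żuk (2002). Theorem 2 uses the Ramanujan graphs of Marcus et al. (2018).

The spectral estimate behind Theorem 4(1) is essentially due to Cioabă et al. (2019), whose bound is slightly sharper for simple graphs. We give a short version of their linear programming argument that allows multiple edges.

Lemma 2 builds on Friedman's theorem (Friedman, 2008; Bordenave & Collins, 2019). Treating large entries through small-set edge counts goes back to Friedman, Kahn & Szemerédi (1989), and the peeling argument we use for sparse graphs is standard. To our knowledge, the inequality itself is new.

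## 4 Discussion

**Findings.** Within this model, ERM can win because of the evaluation protocol, however well the permutations are chosen. With four domains and leave-one-domain-out averaging, 65 backgrounds already defeat every design. With six domains, 217 do.

**Applying Our Findings.** The results suggest three remedies.

- Choose an expanding design and train on somewhat fewer than a third of its domains (Theorems 2 and 3).
- Report the worst split, as Salaudeen et al. (2025a) advise. For weak correlations, this reduces the number of domains needed from at least $l^{1/3}$ to a constant (Remark 1).
- Where possible, resample the background independently of the label. The test profile is then zero, and $g(a,0)<0$ for every $a\ne0$.

### Limitations and Future Work

The lower bounds concern guarantees. The unfavorable profile depends on the design, its gap can be small, and we do not claim that existing datasets realize it. Shifts that erase backgrounds, randomize them or use the label lie outside the model. For correlations of arbitrary strength we determine the threshold only to first order in $n$, apart from the single-source case in Theorem 2. We leave open whether exactly $3n+3$ domains suffice for all $n$ when $s$ is large.

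## 5 Conclusion

When domains permute a spurious feature with many values, no fixed number of them can guarantee reversal. A well-specified average can still be guaranteed in our Gaussian model, and the critical share of training domains is asymptotically one third. Leave-one-domain-out evaluation lies above this threshold, so it needs a number of domains that grows polynomially with the number of backgrounds.

## A Proofs

Write $(M_ih)(v)=h(\sigma_i(v))$. The *graph of a design* has a left and a right copy of $[l]$, with an edge of color $i$ joining the right vertex $v$ to the left vertex $\sigma_i(v)$. Profiles live on the left, and their images under $M_i$ or $B$ live on the right. Both $B$ and $B^\top$ send $\mathbf 1$ to $K\mathbf 1$ and preserve $\mathbf 1^\perp$.

### A.1 Published Results Used

**(F1)** (Marcus et al., 2018.) For all $l$ and all $K\ge3$, some design satisfies $\|Bx\|^2\le4(K-1)\|x\|^2$ for every $x\perp\mathbf 1$.

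**(F2)** (Kesten, 1959; Nica, 1993; Bordenave & Collins, 2019.) Take $K\ge3$ independent uniform permutations and let $l\to\infty$. In probability, the norm of $B$ on $\mathbf 1^\perp$ tends to $2\sqrt{K-1}$, and the symmetrized empirical law of its singular values tends to the Kesten–McKay law $\nu_K$. For $z>2\sqrt{K-1}$,
$$\int\frac{d\nu_K(x)}{z-x}=\frac{2(K-1)}{(K-2)z+K\sqrt{z^2-4(K-1)}}.$$

**(F3)** (Talagrand, 1995; McDiarmid, 2002.) Let $\sigma=(\sigma_1,\dots,\sigma_K)$ be independent uniform permutations, and let $A$ be a nonempty set of such tuples. Define
$$d(\sigma,A)=\sup_{c\ge0,\ \|c\|=1}\ \min_{\sigma'\in A}\ \sum_{i,v}c_{iv}\,1\{\sigma_i(v)\ne\sigma'_i(v)\}.$$
Then $\Pr(A)\Pr(d(\sigma,A)\ge t)\le e^{-t^2/16}$ for $t\ge0$.

**(F4)** (Hoeffding, 1963, Theorem 4.) The expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement.

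**(F5)** (See Cioabă et al., 2019, Table 1.) For each prime power $q$, there are a projective plane and a generalized quadrangle with $(q+1)$-regular bipartite incidence graphs. These have $q^2+q+1$ and $(q+1)(q^2+1)$ vertices per side, and second singular values $\sqrt q$ and $\sqrt{2q}$, respectively. By König's theorem, each is the graph of a design with $K=q+1$.

### A.2 Proof of Lemma 1: The Gap of a Split

Condition on $V=v$, and put $a=h_S(v)=\tanh\tau$ and $b=h_j(v)$. In domain $j$, the label is $+1$ with conditional probability $(1+b)/2$. Given the label, $Yf_{\rm dg}\sim\mathcal N(s^2,s^2)$. The conditional gap is therefore
$$\tfrac{1+b}2\,\Phi(s+\tau/s)+\tfrac{1-b}2\,\Phi(s-\tau/s)-\Phi(s).$$
This vanishes at $\tau=0$, and its derivative in $\tau$ is $\kappa(b\cosh\tau-\sinh\tau)e^{-\tau^2/(2s^2)}$. Since $d\tau/da=\cosh^2\tau$, its derivative in $a$ is $\kappa(b-a)\omega(a)$. Averaging over $v$ gives (1), an instance of the representation of proper scoring rules in Schervish (1989).

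For $0<a\le1$,
$$\psi(a)<\int_0^a(a-t)(1-t^2)^{-3/2}dt=1-\sqrt{1-a^2}\le a^2.\tag{4}$$
The even function $\psi(a)/a^2$ extends continuously to $[-1,1]$, with value $1/2$ at zero. Its maximum is thus below one, which gives $\beta<2$.

For $|a|\le\eta$ we have $|g(a,b)-ab+a^2/2|\le\epsilon(|ab|+a^2/2)$. Summing and using $\|h_S\|\le\|h\|=\|h_j\|$ gives (2). Over splits with $|S|=n$, the average of $\langle h_S,h_j\rangle$ is $\rho(h)\|h\|^2$, and the average of $\|h_S\|^2$ is $(1+(n-1)\rho(h))\|h\|^2/n$. This gives (3). ∎

### A.3 Proof of Theorem 1: Fewer Than $3n+3$ Domains Do Not Suffice

Put $\rho_K=\dfrac{3K-4}{K(K-1)}$. For $1\le n<K$,
$$(n+1)\rho_K>1\ \text{ if }K\le3n+2,\qquad (n+1)\rho_K<1\ \text{ if }K\ge3n+3.\tag{5}$$
Indeed, $(n+1)(3K-4)-K(K-1)$ is at least $(2K-4)/3$ in the first case, and equals $2$ when $K=2$. It is at most $-K/3$ in the second case.

**Lemma 3 (A Profile Correlated Across All Domains).** Let $d\ge2$ be an integer, $\eta\in(0,1)$ and $l\ge2K^{4d+1}$. Every design admits $h\in\mathcal H$ with $\|h\|_\infty\le\eta$, $\|h\|^2\ge\eta^2l/(2K^{6d+1})$, and
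$$\langle h_i,h_j\rangle\ge(1-1/d)\rho_K\|h\|^2\quad\text{for all }i\ne j.\tag{6}$$

*Proof.* Take the rooted $K$-regular tree with one edge of each color at every vertex, and let $q=K-1$. Call the vertices at odd depth left, and the others right. Set $\gamma=q^{-t}$ on the $Kq^{2t}$ vertices at depth $2t+1$, for $0\le t<d$, and $\gamma=0$ elsewhere. Then $\|\gamma\|^2=Kd$.

For a right vertex $y$, let $\gamma_i(y)$ be the value at its neighbor of color $i$. For $0\le t\le d-2$, each of the $Kq^{2t+1}$ vertices at depth $2t+2$ satisfies
$$\sum_{i\ne j}\gamma_i(y)\gamma_j(y)=(3q-1)q^{-2t-1}.$$
Each such level contributes $K(3K-4)$ in total. By symmetry of the colors, for every $i\ne j$,
$$\sum_y\gamma_i(y)\gamma_j(y)\ge\frac{(d-1)K(3K-4)}{K(K-1)}=(1-1/d)\rho_K\|\gamma\|^2.$$

Let $p$ be the color-preserving map from the tree to the design's graph that sends the root to a chosen right vertex, called the center. On left vertices define
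$$x(u)=\Big(\sum_{p(z)=u}\gamma(z)^2\Big)^{1/2}.$$
Then $\|x\|=\|\gamma\|$. Edges of color $i$ match the fiber over $v$ with the fiber over $\sigma_i(v)$, so $(M_ix)(v)^2=\sum_{p(y)=v}\gamma_i(y)^2$. Cauchy–Schwarz in each fiber shows that $x$ satisfies (6). It has at most $K^{2d}$ nonzero entries, and $x$ and all $M_ix$ are supported within distance $2d$ of the center.

A ball of radius $4d$ has at most $K^{4d+1}$ vertices. We can therefore greedily choose an even number of centers, at least $l/(2K^{4d+1})$, at pairwise distances above $4d$. Rescale each corresponding $x$ to have sum $\eta$, so that $\|x\|^2\ge\eta^2/K^{2d}$. Let $h$ be their sum with alternating signs. Then $h$ has zero sum, and the other claims follow from disjointness of the supports. ∎

By (5), we can choose $d$ so that $\rho=(1-1/d)\rho_K$ satisfies $(n+1)\rho>1$ for every $n$ in part 2. Choose $0<\epsilon<\rho$ with $2\epsilon<((n+1)\rho-1)/(2n)$ for these $n$. Decrease $\eta$ so that $|\omega(t)-1|\le\epsilon$ and $|\operatorname{artanh}t-t|\le\epsilon|t|$ on $[-\eta,\eta]$. Apply Lemma 3 with strength $\eta/2$.

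Every split then has $\langle w_S,h_j\rangle\ge(\rho-\epsilon)\|h\|^2>0$, which is part 1. Part 2 follows from (3) and the lower bound on $\|h\|^2/l$. If $K\le5$, then $n=1$ is among the values considered, so $\rho-\frac12>2\epsilon$. Part 3 follows from (2).

After halving $c$, these conclusions hold on a neighborhood of $h$ in $\mathcal H$. If $M_i\ne M_j$, the equation $M_ih=M_jh$ defines a proper subspace of $\mathbf 1^\perp$. A small perturbation therefore makes the domains distinct. ∎

### A.4 Proof of Theorem 2: $3n+3$ Domains Suffice for Weak Correlations

The design in (F1) has $\rho(h)\le\rho_K$ for every nonzero $h\perp\mathbf 1$. The first claim follows from (3) and (5), with $\eta$ independent of $l$.

Now let $K=6$, so that $\rho_K=7/15$, and let $s\ge\sqrt2$. Put $(a,b)=(h_i(v),h_j(v))$ for a uniform $v$ and a uniform ordered pair $i\ne j$. This pair is exchangeable, and $\mathbb Ea=0$. Let $\chi(a)=\int_0^a\sqrt\omega$. By (1), exchangeability and Cauchy–Schwarz,
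$$\frac{\Delta_1(h)}\kappa=\mathbb E\psi(a)-\frac12\mathbb E\Big[(a-b)\int_b^a\omega\Big]\le\mathbb E\psi(a)-\frac12\mathbb E\big(\chi(a)-\chi(b)\big)^2.$$
Applying (F1) to the centered vector $\chi(h)$ gives $\operatorname{Cov}(\chi(a),\chi(b))\le\frac7{15}\operatorname{Var}\chi(a)$. Also $\operatorname{Var}\chi(a)\ge2\mathbb E[a\chi(a)]-\mathbb Ea^2$, because $\operatorname{Var}(\chi(a)-a)\ge0$. Hence
$$\frac{\Delta_1(h)}\kappa\le\mathbb E\Big[\psi(a)-\frac{16}{15}a\chi(a)+\frac8{15}a^2\Big].$$
The bracket is even in $a$. It suffices to show that $\chi(a)-\frac a2-\frac{15\psi(a)}{16a}>0$ for $a=\tanh\tau>0$.

By (4), $\psi(a)/a\le\tanh(\tau/2)$. Since $\cosh u\le e^{u^2/2}$ and $s^2\ge2$,
$$\chi(a)=\int_0^\tau(\cosh u)^{-1/2}e^{-u^2/(4s^2)}du\ge\int_0^\tau e^{-3u^2/8}du.$$
The expression of interest is therefore at least
$$\int_0^\tau e^{-3u^2/8}\big(1-\Lambda(u^2)\big)du,\qquad \Lambda(x)=e^{3x/8}\Big(\frac12\operatorname{sech}^2\sqrt x+\frac{15}{32}\operatorname{sech}^2\frac{\sqrt x}2\Big).$$
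The function $\log\cosh\sqrt x$ is concave, so $\Lambda$ is convex. It starts at $31/32$ and tends to infinity. As $\tau$ grows, the integral thus first increases from zero and then decreases to its limit. That limit is $\sqrt{2\pi/3}-23/16>0$, so the integral is positive for all $\tau>0$. ∎

### A.5 Lemma 4: The Average Gap with Many Domains

**Lemma 4.** Fix $s>0$ and $\epsilon\in(0,1)$, and let $K$ be sufficiently large. For any $l$, any design and any $h\in\mathcal H$, put $m=Bh/K$. For every $1\le n<K$, with $L=\min\{1+K/n,6\}$,
$$\frac l\kappa\Delta_n(h)\le\sum_v\psi(m(v))+\epsilon\|m\|^2-(1-\epsilon)\frac{L\|h\|^2}{2K}.\tag{7}$$
Moreover,
$$\frac l\kappa\Delta_{K-1}(h)\ge\sum_v\psi(m(v))-\epsilon\|m\|^2-(1+\epsilon)\frac{\|h\|^2}K.\tag{8}$$

*Proof.* Fix $v$. Let $m$, $Q$ and $\nu=Q-m^2$ be the mean, mean square and variance of the $K$ numbers $h_i(v)$. Since $\sum_vQ=\|h\|^2$, we can argue one background at a time.

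Let $a=h_S(v)$ for a uniform $n$-set $S$, and let $r=n/(K-n)$. The mean of $h_j(v)$ over $j\notin S$ is $m-r(a-m)$. The function $g$ is affine in its second argument, and $\mathbb Ea=m$. The average of $g(h_S(v),h_j(v))$ is therefore $\psi(m)-D$, where
$$D=\mathbb E\int_m^a\big[(t-m)+r(a-m)\big]\omega(t)\,dt\ge0.$$
If $\omega$ were identically one, $D$ would equal
$$D_0=\Big(\frac12+r\Big)\operatorname{Var}a=\frac{\nu(K+n)}{2n(K-1)}\ge\Big(1+\frac Kn\Big)\frac\nu{2K}.$$

Up to sign, $n(a-m)$ is a sum of $k=\min(n,K-n)$ centered values drawn without replacement. Its variance is $k(K-k)\nu/(K-1)\ge k\nu/2$. By (F4), its fourth moment is at most $4k\nu+3k(k-1)\nu^2\le4k^2\nu$. Thus $\mathbb E(a-m)^4\le(8/n)\operatorname{Var}a$.

Choose $\eta\in(0,1/2)$ with $|\omega-1|\le\epsilon/2$ on $[-2\eta,2\eta]$. For $|x|\le2$, the number $\min(x^2,\eta^2)$ is at least $x^2-x^4/\eta^2$ and at least $\eta^2x^2/4$. If $|m|\le\eta$, it follows that
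$$D\ge\Big(1-\frac\epsilon2\Big)\Big(\frac12+r\Big)\mathbb E\min\{(a-m)^2,\eta^2\}\ge\Big(1-\frac\epsilon2\Big)\max\Big\{1-\frac8{n\eta^2},\frac{\eta^2}4\Big\}D_0.$$
Use the first entry of the maximum if $n\ge16/(\epsilon\eta^2)$. Otherwise use the second, noting that $(\eta^2/4)(1+K/n)\ge6$ for large $K$. In both cases, for large $K$,
$$D\ge(1-\epsilon)\frac{L\nu}{2K}\ge(1-\epsilon)\frac{LQ}{2K}-\epsilon m^2.$$
If $|m|>\eta$, the last expression is negative once $3/K<\epsilon\eta^2$, so it is still a lower bound on $D$. This proves (7).

For $n=K-1$ and large $K$, we have $|a-m|\le2/(K-1)\le\eta$ and $D_0=\nu(2K-1)/(2(K-1)^2)$. If $|m|\le\eta$, then $D\le(1+\epsilon/2)D_0\le(1+\epsilon)Q/K$. Otherwise $D\le D_0\sup\omega\le\epsilon\eta^2\le\epsilon m^2$. This proves (8). ∎

### A.6 Proof of Lemma 2: Large Entries Can Be Counted Twice

Let $\delta=\epsilon/21$ and $\zeta=\exp(-K^{1/4})$. Throughout, $K$ is large in terms of $\delta$ and $\eta$, and then $l\to\infty$. Let $\mathcal S$ be the event that $\|Bx\|^2\le4K\|x\|^2$ for all $x\perp\mathbf 1$. By (F2), $\Pr(\mathcal S)\to1$.

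Given $h$, put
$$R=\{v:|(Bh)(v)|>\eta K\},\qquad \|y\|_*^2=\|y\|^2+\|y1_R\|^2.$$
We must bound $\|Bh\|_*^2$. On $\mathcal S$,
$$|R|\le\frac{4\|h\|^2}{\eta^2K}\le\|h\|^2.\tag{9}$$

**Case 1: $\|h\|^2\ge\zeta l$.** We take a union bound over the possible large parts of $Bh$.

Fix an integer $T\in[\zeta l,l]$, and put $r=4T/(\eta^2K)$ and $\lambda=(4+\delta)K$. Fix an integer vector $\xi\in[-K,K]^l$ with at most $r$ nonzero entries. Define
$$F(\sigma)=\max\big\{\|Bx+\xi\|^2-\lambda\|x\|^2:\ x\in[-1,1]^l,\ x\perp\mathbf 1,\ \|x\|^2\le T\big\},$$
and let $A=\{\sigma:F(\sigma)\le2\|\xi\|^2\}$.

*Step 1: $A$ has probability bounded away from zero.* Let $\Pi$ be the projection onto $\mathbf 1^\perp$, and let $B_0=B\Pi$. On $\mathcal S$, unconstrained maximization of the quadratic gives
$$F\le\|\xi\|^2+\xi^\top W\xi,\qquad W=B_0(\lambda I-B_0^\top B_0)^{-1}B_0^\top\succeq0.$$
Multiplying all $M_i$ on the left by one permutation matrix preserves their law and the event $\mathcal S$, and conjugates $W$. Since $W\mathbf 1=0$, we get $\mathbb E[W1_{\mathcal S}]=w_l\Pi$ for a scalar $w_l$. On $\mathcal S$ the eigenvalues of $W$ are at most $4/\delta$. Taking traces and using (F2),
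$$w_l\to\int\frac{x^2\,d\nu_K(x)}{\lambda-x^2}\le\int\frac{x^2\,d\nu_K(x)}{4K-x^2}=\frac{K-\sqrt K}{K-2+\sqrt K}<1.$$
Markov's inequality gives $\Pr(A)\ge\Pr(\mathcal S)-w_l\ge p$ for large $l$. Here $p>0$ does not depend on $l$, $T$ or $\xi$. (If $\xi=0$, then $\mathcal S\subseteq A$.)

*Step 2: concentration.* Let $\sigma\in\mathcal S$, let $x$ attain $F(\sigma)$, and put $y=Bx+\xi$. Then $\|y\|_\infty\le2K$ and $\|y\|^2\le16KT/\eta^2$. For any other tuple $\sigma'$, with matrix $B'$, let $D_i=\{v:\sigma_i(v)\ne\sigma_i'(v)\}$. Note that $\sigma_i(D_i)=\sigma_i'(D_i)$. By convexity of the squared norm and the inequality $2|ab|\le K^{-3/4}a^2+K^{3/4}b^2$,
$$F(\sigma)-F(\sigma')\le2\langle y,(B-B')x\rangle\le\sum_i\sum_{v\in D_i}c_{iv},$$
where
$$c_{iv}=2K^{-3/4}y(v)^2+2K^{3/4}x(\sigma_i(v))^2.$$
These weights do not depend on $\sigma'$, and
$$\|c\|^2\le8K\big(K^{-3/2}\|y\|_4^4+K^{3/2}\|x\|_4^4\big)\le520\,K^{5/2}T/\eta^2.$$
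So if $F(\sigma)>2\|\xi\|^2+\delta KT$, then $d(\sigma,A)^2\ge\delta^2\eta^2T/(520\sqrt K)$. By (F3),
$$\Pr\big(\mathcal S,\ F>2\|\xi\|^2+\delta KT\big)\le\frac1p\exp\Big(-\frac{\delta^2\eta^2T}{8320\sqrt K}\Big).\tag{10}$$

*Step 3: union bound.* There are at most $(2eKl/r)^r$ choices of $\xi$. The logarithm of this number is at most $r\log(2K^2/\zeta)=O(\eta^{-2}K^{-3/4}T)$. For large $K$, this is less than half the magnitude of the exponent in (10). There are at most $l$ values of $T$, each at least $\zeta l$. So with probability tending to one, $\mathcal S$ holds and $F\le2\|\xi\|^2+\delta KT$ for all $T$ and $\xi$.

Now take $T=\lceil\|h\|^2\rceil\le2\|h\|^2$, and let $\xi$ be $(Bh)1_R$ rounded to integers. This $\xi$ is admissible by (9). Then
$$\begin{aligned}\|Bh\|_*^2&=\|Bh+\xi\|^2-2\|\xi\|^2+\|\xi-(Bh)1_R\|^2\\&\le\lambda\|h\|^2+\delta KT+|R|\le(4+4\delta)K\|h\|^2.\end{aligned}$$

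**Case 2: $\|h\|^2<\zeta l$.** We use the fact that small subgraphs are nearly forests.

*Step 1: small subgraphs.* Any $j\le l/2$ specified colored edges are all present with probability at most $(2/l)^j$. A set of $t$ vertices has at most $Kt^2/4$ possible edges. For $t\le K^{-7}l$, the probability that some $t$ vertices span at least $j=\lceil6t/5\rceil$ edges is therefore at most
$$\Big(\frac{2el}t\Big)^t\Big(\frac{eKt^2}{2jl}\Big)^j\le\Big[2e(2K)^{6/5}(t/l)^{1/5}\Big]^t.$$
For large $K$ this is at most $2^{-t}$, and for fixed $t$ it tends to zero. Hence, with probability tending to one, every nonempty subgraph on at most $K^{-7}l$ vertices has fewer than $6/5$ edges per vertex. Assume this and $\mathcal S$.

Such a subgraph has a vertex of degree at most one, or an edge whose ends both have degree two. Otherwise, summing $1/\deg u+1/\deg v\le5/6$ over its edges would contradict the density bound.

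Peel the subgraph as follows. In the first situation, delete the vertex and direct its edge, if any, away from it. In the second, set the edge aside, delete both ends, and direct the other edge at each end away from that end. (If these other edges coincide, choose either direction.) At the end, the edges set aside form a matching, and every vertex has at most one outgoing edge.

*Step 2: separation of scales.* Let $J=\lceil\delta^{-2}\rceil$. For some $\theta\in\{1,K^{-2},\dots,K^{-2(J-1)}\}$, the entries with $\theta K^{-2}<|h(u)|\le\theta$ have squared sum at most $\delta^2\|h\|^2$. Write
$$h=h_{\rm hi}+h_{\rm mid}+h_{\rm lo}$$
for the parts above, inside and below this window. The support of $h_{\rm hi}+h_{\rm mid}$ has size at most $\zeta K^{4J}l$. Recall that $\zeta$ decays faster than every power of $K$.

*Step 3: the high part.* The support of $h_{\rm hi}$ and its neighbors contain at most $K^{-7}l$ vertices. Step 1 gives
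$$Bh_{\rm hi}=(B_1+B_2+B_3)h_{\rm hi},$$
where $B_1$ holds the edges directed left to right, $B_2$ those directed right to left, and $B_3$ the matching. The column sums of $B_1$ and the row sums of $B_2$ are at most one. Thus $\|B_1\|,\|B_2\|\le\sqrt K$ and $\|B_3\|\le1$ in operator norm, and $\|B_2h_{\rm hi}\|_\infty\le1$.

Treating coordinates inside and outside $R$ separately,
$$\big\|B_1h_{\rm hi}+(B_2h_{\rm hi})1_{R^c}\big\|_*^2\le2\|B_1h_{\rm hi}\|^2+2\|B_2h_{\rm hi}\|^2\le4K\|h_{\rm hi}\|^2.$$
By (9), the remainder $(B_2h_{\rm hi})1_R+B_3h_{\rm hi}$ has $*$-norm at most $\sqrt2(\sqrt{|R|}+\|h\|)\le3\|h\|$. Hence
$$\|Bh_{\rm hi}\|_*\le2\sqrt K\|h_{\rm hi}\|+3\|h\|.$$

*Step 4: the other parts.* Let $x$ be $h_{\rm mid}$ or $h_{\rm lo}$. Since $h$ has zero sum,
$$|\langle x,\mathbf 1\rangle|\le\|h_{\rm hi}+h_{\rm mid}\|_1\le(\zeta K^{4J}l)^{1/2}\|h\|.$$
On $\mathcal S$ this gives
$$\|Bx\|^2\le4K\|x\|^2+K^2\langle x,\mathbf 1\rangle^2/l\le4K\|x\|^2+\|h\|^2.$$
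Therefore $\|Bh_{\rm mid}\|_*^2\le(8\delta^2K+2)\|h\|^2$. Since $\|Bh_{\rm lo}\|_\infty\le\theta/K\le1$, inequality (9) also gives $\|Bh_{\rm lo}\|_*^2\le4K\|h_{\rm lo}\|^2+2\|h\|^2$.

Finally, $\|Bh_{\rm hi}\|_1\le K\|h\|^2/\theta$, so the $*$-inner product of $Bh_{\rm hi}$ and $Bh_{\rm lo}$ is at most $2\|h\|^2$. Combining these bounds,
$$\|Bh\|_*\le\Big(\sqrt{4K+12\sqrt K+15}+\sqrt{8\delta^2K+2}\Big)\|h\|\le(2+3\delta)\sqrt K\,\|h\|$$
for large $K$. As $(2+3\delta)^2\le4+21\delta=4+\epsilon$, both cases give the lemma. ∎

### A.7 Proof of Theorem 3: $(3+o(1))n$ Domains Suffice for All Correlations

We may assume $\delta\le2$. Choose $\epsilon\in(0,1)$ with $(1+3\epsilon)(4+\epsilon)<(1-\epsilon)(4+\delta)$, and $\eta\in(0,1)$ with $\omega\le1+\epsilon$ on $[-\eta,\eta]$. Using (4) when $|t|>\eta$,
$$\psi(t)+\epsilon t^2\le\frac{1+3\epsilon}2\,t^2\big(1+1\{|t|>\eta\}\big).$$
For $n\le K/(3+\delta)$ we have $L\ge4+\delta$ in (7). On the event of Lemma 2, every nonzero $h\in\mathcal H$ therefore satisfies
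$$\frac l\kappa\Delta_n(h)\le\Big[(1+3\epsilon)(4+\epsilon)-(1-\epsilon)(4+\delta)\Big]\frac{\|h\|^2}{2K}<0.\qquad∎$$

### A.8 Proof of Theorem 4: Domains Needed for Leave-One-Domain-Out Evaluation

**Part 1.** For $n=K-1$, the main term in (3) has the sign of $\|Bh\|^2-(2K-1)\|h\|^2$. The generalized quadrangle in (F5) has $\|Bh\|^2\le(2K-2)\|h\|^2$ on $\mathbf 1^\perp$. This proves the positive claim.

For the lower bound, put $X=B^\top B$. The matrices
$$N_2=X-KI,\qquad N_4=X^2-(3K-2)X+K(K-1)I$$
count walks of lengths two and four that never immediately reuse an edge. Their entries are nonnegative integers, and $N_2$ is symmetric with row sums $K(K-1)$. Since $X^2-(2K-1)X=N_4+(K-1)N_2$ and $X\ge N_2$ entrywise,
$$\operatorname{tr}\big[X^3-(2K-1)X^2\big]\ge(K-1)\operatorname{tr}N_2^2\ge lK(K-1)^2.$$
If all eigenvalues of $X$ on $\mathbf 1^\perp$ were at most $2K-1$, this trace would be at most $K^4(K-1)^2$, forcing $l\le K^3$. So for $l>K^3$, some eigenvector in $\mathbf 1^\perp$ has eigenvalue above $2K-1$. By (3), its sufficiently small nonzero multiples have positive average gap.

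**Part 2.** The projective plane in (F5) has $\|m\|^2\le\|h\|^2/K$. Since $L\ge2$, inequality (7) gives
$$\frac l\kappa\Delta_{K-1}(h)\le\Big(\frac\beta2+2\epsilon-1\Big)\frac{\|h\|^2}K.$$
This is negative for small $\epsilon$ and $h\ne0$, because $\beta<2$.

For the lower bound, note that $\log\omega(t)=\big(\frac32-\frac1{2s^2}\big)t^2+O(t^4)$. If $s>1/\sqrt3$, there is therefore $\alpha\in(0,1)$ with $\omega>1$ on $(0,\alpha]$. The even function $\psi(t)-t^2/2$ is then strictly increasing on $[0,\alpha]$. Let $b\in(0,1)$ be its value at $\alpha/2$.

Suppose $l\ge2K^2/b$. Let $U$ be the set of neighbors of a right vertex $v_0$, let $u=|U|\le K$, and put
$$h=\alpha\Big(1_U-\frac ul\mathbf 1\Big).$$
Then $\|h\|_\infty\le\alpha$, $\|h\|^2\le\alpha^2u$ and $m(v_0)\ge\alpha/2$. The vector $B1_U$ has nonnegative integer entries with sum $Ku$, and its entry at $v_0$ is $K$. So $\|B1_U\|^2\ge K^2+Ku-K\ge2Ku-K$, and
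$$\|m\|^2=\frac{\alpha^2}{K^2}\Big(\|B1_U\|^2-\frac{K^2u^2}l\Big)\ge\alpha^2\Big(\frac{2u}K-\frac1K-\frac{K^2}l\Big).$$
Also $\sum_v\psi(m(v))\ge b+\|m\|^2/2$. Apply (8) with $\epsilon=b/10$. For all $K$ at least some $K_1(s)$,
$$\frac l\kappa\Delta_{K-1}(h)\ge b-3\epsilon-\frac1{2K}-\frac{K^2}{2l}>0.$$
If $K<K_1$, then $l\ge K_1K^2$ implies $l>K^3$, and part 1 applies. We may take $C=\max\{2/b,K_1\}$. ∎

### A.9 Proof of Remark 1: Reporting the Worst Split

Take 32 identity matrices and a 26-domain design from (F1). The sum $B'$ of the latter has norm at most 10 on $\mathbf 1^\perp$.

Leave out one of these 26 domains, say $j$. Then $57(h_S-h_j)=32h+B'h-58h_j$. Summing over the 26 choices,
$$57^2\sum_j\|h_S-h_j\|^2=114088\|h\|^2-2048\langle h,B'h\rangle-90\|B'h\|^2\ge84608\|h\|^2.$$
Since $26\cdot57^2=84474$, some split has $\|h_S-h_j\|^2\ge1.001\|h\|^2$. For that split,
$$\langle h_S,h_j\rangle-\tfrac12\|h_S\|^2=\tfrac12\big(\|h\|^2-\|h_S-h_j\|^2\big)\le-0.0005\|h\|^2.$$
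Inequality (2) with $\epsilon=10^{-4}$ shows that this split is well-specified. ∎
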